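# THE SINGULARITIES OF THE EXPANDED LAGRANGIAN SYSTEM FOR QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Expanded Lagrangian System of the logarithmic barrier function is nonsingular at the penalty parameter value $r=0$ precisely when three conditions hold. Its singular points fall into seven classes according to the conditions that fail. We show how far the nonsingular theory extends into these classes for nonconvex quadratic programs with $p$ linear inequality constraints and a strictly feasible point.

If only the linear independence of the active constraints fails, the penalty path is locally unique and analytic. In each of the other six classes, the global minimizers of the barrier function can reproduce any polynomial one-parameter family of nonempty real algebraic sets in a cube. In these classes a path of nondegenerate global minimizers can converge as slowly as $r^{2^{-\Omega(p)}}$, and the inverse Jacobian along such a path can grow as fast as $r^{-2^{\Omega(p)}}$. Both results are optimal up to the constant in $\Omega(p)$. Exponential ramification and the same ill-conditioning occur even when the objective has one negative eigenvalue and the problem has a single Karush-Kuhn-Tucker point.

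## 1. Introduction

Poore [12] proposed following the path of a smooth penalty function by numerical continuation in an Expanded Lagrangian System (ELS), in which the multipliers are additional unknowns. This removes the ill-conditioning of sequential minimization [5] when three conditions hold at the limit: strict complementarity, linear independence of the active gradients, and nonsingularity of the reduced Hessian. He showed that these conditions are necessary as well as sufficient for a nonsingular Jacobian at $r=0$. He then divided the singular points into seven classes, according to the conditions violated, and proposed to analyze them by bifurcation and singularity theory [6].

Our objective is to determine what such an analysis can achieve for the logarithmic barrier function and the quadratic programming problem

$$
\min\{f(v)\mid g(v)=Av-b\ge0\},\tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ is quadratic with Hessian $Q$, not necessarily convex, and there are $p$ constraints.

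One might expect this problem to have only mild singularities. Its Karush-Kuhn-Tucker (KKT) pairs form a finite union of polyhedra. For convex $f$ and the constraints $v\ge0$, the path is analytic in $r$ or in $\sqrt r$, by the work of Stoer and Wechs on monotone complementarity problems [13]. For nonlinear programs satisfying second-order conditions, Jittorntrum and Osborne [7] found the rate $\sqrt r$ when strict complementarity fails, and Wright and Orban [14] treated dependent active gradients.

Exponentially small convergence orders are known in semidefinite programming. Basu and Mohammad-Nezhad have studied such orders and the associated ramification for semidefinite and polynomial optimization [2, 3, 4]. Those problems have curved constraints. To our knowledge, no exponential lower bound of this kind has been given for (1.1).

We show that exactly one of the seven classes is mild for (1.1), namely the one in which only linear independence fails. Each of the other six contains arbitrary real algebraic families of minimizers. Each also contains paths whose convergence order is exponentially small in $p$, and paths whose order of ill-conditioning is exponentially large.

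Very little nonconvexity is needed. We give a problem in 40 nonnegative variables whose objective has one negative eigenvalue and grows quadratically from its only KKT point. At $r=10^{-1}$, the ELS at a nondegenerate global minimizer of its barrier function has condition number at least $10^{1024}$.

The constructions use several known ideas. The function $\sum(x_iy_i-r\ln x_iy_i)$ is the familiar primal-dual barrier of linear complementarity [8]. Arithmetic with sums and reciprocals was used by Abrahamsen, Adamaszek and Miltzow [1], in the tradition of Mnëv's universality theorem [11]. Repeated squaring is the standard source of exponential exponents [9]. What is new is their realization by an unweighted barrier for linear constraints, with control of the singularity class and of the number of negative eigenvalues.

Section 2 gives the upper bounds and treats the mild class, and Section 3 treats the other six. Section 4 contains the examples with one negative eigenvalue. In Section 5 we realize any finite jet of a gradient bifurcation problem in $k$ variables with at most $k$ negative eigenvalues. Section 6 discusses the scope of the results.

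## 2. The Expanded Lagrangian System and the Analytic Case

In this section we bound the singular behavior of (1.1) from above and treat the class in which the path remains analytic.

The barrier function is $P(v,r)=f(v)-r\sum_i\ln g_i(v)$, defined where $g>0$. Its stationary points correspond to the solutions with $g>0$ of the ELS

$$
\nabla f(v)-A^T\mu=0,\qquad \mu_ig_i(v)=r\quad(i=1,\dots,p).\tag{2.1}
$$

With $\Gamma=\operatorname{diag}(\mu)$ and $G=\operatorname{diag}(g(v))$, the Jacobian of (2.1) in $(v,\mu)$ and the Hessian of $P$ are

$$
J=\begin{pmatrix}Q&-A^T\\ \Gamma A&G\end{pmatrix},\qquad H=Q+A^TG^{-1}\Gamma A .
$$

For $r>0$, $J$ is nonsingular if and only if $H$ is. All norms are Euclidean.

Let $(v^0,\mu^0)$ be a KKT pair with active set $\mathcal A$. Write $a_i^T$ for the rows of $A$, and put $T=\{\xi: a_i^T\xi=0,\ i\in\mathcal A\}$. The three conditions of [12, Theorem 2.2] are:

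(a) $\mu_i^0>0$ for every $i\in\mathcal A$;

(b) the vectors $a_i$, $i\in\mathcal A$, are linearly independent;

(c) the form $Q$ is nonsingular on $T$, which is automatic if $T=\{0\}$.

The *class* of the pair is the set of conditions that fail.

A *regular path* is a continuous solution $(v(r),\mu(r))$ of (2.1) on an interval $0<r\le r_0$, along which $g>0$ and $J$ is nonsingular, and which has a limit as $r\to0$. Its *ramification index* is the least $e$ for which it is a convergent power series in $r^{1/e}$ near zero. The first theorem is a routine application of Bézout's theorem.

**THEOREM 2.1.** *Every regular path of (1.1) has ramification index $e\le2^p$. Along it,*

$$
|v(r)-v^0|=O(r^{2^{-p}}),\qquad \|J^{-1}\|=O(r^{-p2^p})\qquad(r\to0).
$$

*Proof:* Since $J$ is nonsingular, the complex solution set of (2.1) is a smooth curve near each point of the path. The path is connected, so it lies on one irreducible component $C$. The system has $n$ linear and $p$ quadratic equations in $(v,\mu,r)$, so $\deg C\le2^p$.

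The path is bounded. By Puiseux's theorem it is a power series in $s=r^{1/e}$, and for minimal $e$ the variable $s$ is a local parameter on a branch of $C$. A polynomial of degree $d$ that is not identically zero on $C$ vanishes on this branch to order at most $d\deg C$.

Applied to the polynomial $r$, this gives $e\le2^p$ and hence the convergence estimate. Applied to $\det J$, which has degree at most $p$, it gives $|\det J|\ge c\,s^{p2^p}\ge c\,r^{p2^p}$ for small $r$ and some $c>0$. The adjugate of $J$ is bounded, which completes the proof. Q.E.D.

The next theorem covers class $\{b\}$. For minimizers it is close to results in [14]. We include the proof because condition (c) does not require definiteness.

**THEOREM 2.2.** *Suppose (1.1) has a strictly feasible point and a KKT pair $(v^0,\mu^0)$ satisfying (a) and (c). Then there is a neighborhood of $v^0$ in which $P(\cdot,r)$ has exactly one stationary point for each small $r>0$. These points form a regular path that converges to $v^0$ and is analytic at $r=0$, and $\|J^{-1}\|=O(1/r)$ along it.*

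*Proof:* Let the columns of $Z$ and $Y$ be bases of $T$ and of a complement, and write $v=v^0+rY\xi+Z\eta$. Then

$$
\nabla P=\nabla f(v)-\sum_{i\in\mathcal A}\frac{a_i}{a_i^TY\xi}-r\sum_{i\notin\mathcal A}\frac{a_i}{g_i(v)}=:\Phi(\xi,\eta,r).
$$

This expression is analytic near $\eta=0$, $r=0$ for $\xi$ in the cone $\{a_i^TY\xi>0,\ i\in\mathcal A\}$. The cone is nonempty by strict feasibility.

At $\eta=0$, $r=0$ we have $Z^T\Phi=0$, while $Y^T\Phi$ is the gradient of

$$
\psi(\xi)=\sum_{i\in\mathcal A}\bigl(\mu_i^0a_i^TY\xi-\ln a_i^TY\xi\bigr).
$$

By (a), $\psi$ has compact sublevel sets in the cone. Its Hessian is positive definite, so it has a unique minimizer $\xi^0$. At $(\xi^0,0,0)$, the Jacobian $B$ of $(Y^T\Phi,Z^T\Phi)$ in $(\xi,\eta)$ is block triangular with diagonal blocks $\nabla^2\psi$ and $Z^TQZ$. It is nonsingular by (c). The implicit function theorem gives analytic $\xi(r)$ and $\eta(r)$, and hence analytic $v(r)$ and $\mu(r)$.

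For uniqueness, take any stationary points $v_j\to v^0$ with $r_j\to0^+$. Then $\eta_j\to0$, and $\xi_j$ minimizes $\psi(\xi)+\epsilon_j^T\xi$ for some $\epsilon_j\to0$. Thus $\xi_j\to\xi^0$, and the uniqueness in the implicit function theorem applies.

Along the path, $H^{-1}=[rY\ \ Z]\,B^{-1}[Y\ \ Z]^T$. Hence $H^{-1}$ is bounded, and $a_i^TH^{-1}=O(r)$ for $i\in\mathcal A$. Since $H$ is symmetric, $H^{-1}A^TG^{-1}$ is bounded. The solution of $J(\delta v,\delta\mu)=(b_1,b_2)$ is

$$
\delta v=H^{-1}(b_1+A^TG^{-1}b_2),\qquad \delta\mu=G^{-1}(b_2-\Gamma A\,\delta v),
$$

and $G^{-1}=O(1/r)$ gives the last assertion. Q.E.D.

We record one estimate for later use. Suppose the constraints are $v\ge0$, and let $\Delta=(\Delta v,\Delta\mu)$ be the difference of two distinct solutions of (2.1) with the same $r$. At the first solution, $J\Delta=-(0,\Delta\mu\circ\Delta v)$, where $\circ$ is the componentwise product. Thus $|J\Delta|\le|\Delta|^2/2$, and if $J$ is nonsingular,

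$$
\|J^{-1}\|\ge 2/|\Delta|.\tag{2.2}
$$

## 3. The Six Remaining Classes

In this section we construct quadratic programs whose barrier minimizers solve a prescribed polynomial system.

Let $v=(x,y,w,z)$, where $x$ and $y$ are vectors of the same length, $w$ is a possibly empty vector, and $z$ is a scalar. For an affine map $L$ and $\sigma\in\{0,1\}$, consider

$$
\min\Bigl\{x^Ty+\tfrac12|w|^2+z+\tfrac\sigma2z^2+|L(v)|^2\ \Bigm|\ v\ge0\Bigr\}.\tag{3.1}
$$

The objective is nonnegative on the feasible region.

**LEMMA 3.1.** *Fix $r>0$, and suppose the system*

$$
x_iy_i=r,\qquad w_j=\sqrt r,\qquad z+\sigma z^2=r,\qquad L(v)=0\tag{3.2}
$$

*has a positive solution. Then its positive solutions are exactly the global minimizers of $P(\cdot,r)$ for (3.1). At such a point, $H$ is positive definite if and only if the linearization of (3.2) has only the zero solution.*

*Proof:* We have $P=\Psi\circ\Theta$, where $\Theta(v)=(x\circ y,w,z,L(v))$ and

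$$
\Psi(s,w,z,l)=\sum_i(s_i-r\ln s_i)+\sum_j\bigl(\tfrac12w_j^2-r\ln w_j\bigr)+\bigl(z+\tfrac\sigma2z^2-r\ln z\bigr)+|l|^2 .
$$

The function $\Psi$ has a positive definite Hessian, and (3.2) says that $\Theta(v)$ is its unique minimizer. There $\nabla\Psi=0$, so $H=D\Theta^T\,\nabla^2\Psi\,D\Theta$. Q.E.D.

At a solution of (3.2), the multiplier of $x_i\ge0$ is $y_i$, and that of $y_i\ge0$ is $x_i$.

Now let $\phi(u,t)$ be a vector of real polynomials in $u\in\mathbb R^k$ and $t\in\mathbb R$. Put

$$
U=(-1,1)^k\times[0,1),\qquad V_t=\{u\in(-1,1)^k:\phi(u,t)=0\}.
$$

A *squaring program* for $\phi$ is a list of polynomials $\ell_1,\dots,\ell_K$, with $K>k$ and $|\ell_j|<1$ on $U$, such that:

- $\ell_j=u_j$ for $j\le k$;
- for $j>k$, $\ell_j$ is given as an affine function of $u,t,\ell_1^2,\dots,\ell_{j-1}^2$;
- $\phi$ is given as an affine function of $u,t,\ell_1^2,\dots,\ell_{K-1}^2$.

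Every $\phi$ has such a program. Indeed, the product of two polynomials $\alpha,\beta$ already computed is a multiple of $((\alpha+\beta)/M)^2-((\alpha-\beta)/M)^2$, where $M$ may be as large as needed. We can always end the list with $\ell_K=0$.

**THEOREM 3.2.** *Let $\phi$ have a squaring program of length $K$. For each of the two scalings $\rho=1$ and $\rho=\sqrt r$, there is a problem (3.1) with at most $6K+2$ variables that has the following properties. Here $0<r<1$ and $t=r/\rho$, and we assume $V_t\ne\emptyset$.*

*(i) The global minimizers of $P(\cdot,r)$ correspond bijectively to the points $u\in V_t$ through*

$$
x_i=\rho\,\xi_i(u,t),\qquad y_i=t/\xi_i(u,t),\qquad z=r,
$$

*together with $w=\sqrt r$ in the second scaling. The $\xi_i$ are polynomials, positive on $U$, and include $1+u_1,\dots,1+u_k$.*

*(ii) $H$ is positive definite at such a minimizer if and only if $D_u\phi(u,t)$ has rank $k$.*

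*(iii) If $(u,t)\to(u^0,0)\in U$, the minimizers converge to a global minimizer of (3.1), and their multipliers converge. The limiting pair has class $\{c\}$ for $\rho=1$ and class $\{a\}$ for $\rho=\sqrt r$.*

*By adjoining at most two variables and four constraints, the limiting class can be made any of the six nonempty classes other than $\{b\}$. The adjoined variables depend only on $r$, and (i) and (ii) remain valid.*

*Proof:* Take $\sigma=0$. For each $j\le K$ introduce three pairs $(x_{j1},y_{j1})$, $(x_{j2},y_{j2})$, $(x_{j3},y_{j3})$. In the second scaling $w$ is a single variable, and in the first it denotes the constant 1. In both cases (3.2) gives $w=\rho$ and $z=\rho t$.

In the affine expressions of the program, make the substitutions

$$
1\mapsto w,\qquad u_i\mapsto\tfrac12(x_{i1}-x_{i2}),\qquad t\mapsto z,\qquad \ell_i^2\mapsto w-x_{i3},
$$

and call the results $\tilde\ell_j$ and $\tilde\phi$. Let $L(v)=0$ consist of the equations

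$$
\begin{aligned}
&x_{j1}+x_{j2}=2w,\qquad y_{j1}+y_{j2}=2y_{j3}&&(1\le j\le K),\\
&\tfrac12(x_{j1}-x_{j2})=\tilde\ell_j&&(k<j\le K),\\
&\tilde\phi=0 .
\end{aligned}\tag{3.3}
$$

Consider a positive solution of (3.2). The first equation of (3.3) gives $x_{j1}=\rho(1+\lambda_j)$ and $x_{j2}=\rho(1-\lambda_j)$ for some $|\lambda_j|<1$. Since $y_{ji}=r/x_{ji}$ and

$$
\frac1{1+\lambda}+\frac1{1-\lambda}=\frac2{1-\lambda^2},
$$

the second gives $x_{j3}=\rho(1-\lambda_j^2)$.

Put $u=(\lambda_1,\dots,\lambda_k)$. By induction, the third equation gives $\lambda_j=\ell_j(u,t)$ for every $j$. The last then says that $\phi(u,t)=0$. Conversely, these formulas give a positive solution for each $u\in V_t$. Lemma 3.1 proves (i), with the $\xi_i$ equal to $1\pm\ell_j$ and $1-\ell_j^2$.

Each step of this elimination solves for an unknown whose partial derivative is nonzero. The same steps therefore reduce the linearized system to $D_u\phi\,\delta u=0$. This proves (ii).

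For (iii), the objective value at these points is $O(r)$, so the limit is a global minimizer. If $\rho=1$, the limit has $x>0$, $y=0$ and $z=0$. The multipliers of the active constraints tend to $x$ and 1, so (a) and (b) hold. The space $T$ is the space of the $x$ variables. Since $x_{K3}$ does not occur in $L$, its coordinate direction is in the kernel of $Q$ restricted to $T$, and (c) fails.

If $\rho=\sqrt r$, the limit is the origin. Every constraint is active, so (b) and (c) hold. Only $z\ge0$ has a nonzero limiting multiplier, so (a) fails.

Finally, consider three problems in one variable $\zeta$.

| Objective | Constraints | Minimizer of $P$ | Limiting class |
|---|---|---|---|
| $\zeta^2/2$ | $\zeta\ge0$ | $\sqrt r$ | $\{a\}$ |
| $\zeta$ | $\zeta\ge0,\ 2\zeta\ge0$ | $2r$ | $\{b\}$ |
| $0$ | $0\le\zeta\le1$ | $1/2$ | $\{c\}$ |

Each barrier function has a positive second derivative. The class of a direct sum is the union of the classes of its summands, and each of the six classes contains $a$ or $c$. This proves the last assertion. Q.E.D.

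Short programs compute polynomials of very high degree. This gives the lower bounds corresponding to Theorem 2.1.

**THEOREM 3.3.** *Let $m\ge2$, and fix a nonempty class other than $\{b\}$. There are two quadratic programs, with $O(m)$ variables and constraints and rational data of $O(\log m)$ bits each, with the following properties. Each has a regular path of global minimizers of $P$ that converges to a KKT pair of the given class. For all small $r$:*

*(i) in the first problem, $P(\cdot,r)$ has a unique global minimizer, and $|v(r)-v^0|\ge\frac12r^{2^{-m}}$;*

*(ii) in the second, $\|J^{-1}\|\ge c\,r^{-2^m}$ for some $c>0$ independent of $r$.*

*Proof:* It suffices to treat the classes $\{c\}$ and $\{a\}$, because a direct sum makes $J$ block diagonal and preserves both estimates. Let $k=1$ and $D=2^m+1$.

For (i) with $\rho=1$, take $\phi=u^D-t$. A program consists of $u,u^2,u^4,\dots,u^{2^{m-1}}$, followed by $(u\pm u^{2^m})/2$ and $0$. The only root is $u=r^{1/D}$, and it is simple. Thus $x_{11}=1+r^{1/D}$, which proves the estimate.

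For (i) with $\rho=\sqrt r$, put $s=(1+u)/2$ and take $\phi=s^D-t^{D-1}$. A program consists of $u$, the repeated squares of $s$ and of $t$, the two polynomials $(s\pm s^{2^m})/2$, and $0$. The only root is $s=t^{1-1/D}$, and it is simple.

This root approaches the boundary of the cube, so we check the limit directly. We have $\xi_{11}=2s$ and $\xi_{13}=4s(1-s)$, while all other $\xi_i$ have positive limits. Since $t/s\to0$, the path tends to the origin, and the limiting pair again has class $\{a\}$. The estimate follows from

$$
y_{11}=\frac{t}{2s}=\tfrac12r^{1/(2D)} .
$$

For (ii), in either scaling, take $\phi=u^2-t^{2^{m+2}}$, computed by repeated squaring. Its roots $u=\pm t^{2^{m+1}}$ are simple and have modulus at most $r^{2^m}$. Near $(u,t)=(0,0)$, the formulas for $v$ and $\mu$ have bounded derivatives in $u$. The two solutions of (2.1) are therefore $O(r^{2^m})$ apart, and (2.2) applies.

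All these programs have length $O(m)$. Each affine expression has boundedly many terms, with coefficients from a fixed finite set of rationals. This gives the stated size of the data. Q.E.D.

## 4. Problems with One Negative Eigenvalue

The problems of Section 3 may have many negative eigenvalues and many solutions. In this section we show that neither is needed for exponential ramification or for extreme ill-conditioning.

A *cell* consists of three nonnegative variables $x_j,y_j,w_j$. Define its input, output and contribution to the objective by

$$
d_j=y_j-x_j,\qquad o_j=\tfrac12(x_j+y_j)-w_j,\qquad E_j=x_jy_j+\tfrac12w_j^2 .
$$

When $x_jy_j=r$ and $w_j=\sqrt r$, the input determines $x_j,y_j>0$ analytically, and

$$
\frac{o_j}{\sqrt r}=S\Bigl(\frac{d_j}{\sqrt r}\Bigr),\qquad S(s)=\sqrt{1+s^2/4}-1 .\tag{4.1}
$$

The function $S$ is even and has $S'>0$ on $(0,\infty)$. Also $S(s)\le s^2/8$, and $S(s)\sim s^2/8$ as $s\to0$. We write $S^m$ for its $m$th iterate.

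Two inequalities hold for all real values of the variables:

$$
E_j\ge\tfrac13o_j^2-\tfrac14d_j^2,\qquad (d-a)^2-\tfrac14d^2\ge-\tfrac13a^2 .\tag{4.2}
$$

For the first, put $h=x_j+y_j$. Then $E_j=h^2/4+w_j^2/2-d_j^2/4$, and the Cauchy-Schwarz inequality gives $(h-2w_j)^2\le12(h^2/4+w_j^2/2)$. In the second, the difference of the two sides is $\frac34(d-\frac43a)^2$.

Consequently, a chain of $m$ cells satisfies

$$
C_m:=\sum_{j=1}^mE_j+\sum_{j=1}^{m-1}(d_{j+1}-o_j)^2\ \ge\ \tfrac13o_m^2-\tfrac14d_1^2 .\tag{4.3}
$$

We consider the objectives

$$
\begin{aligned}
f_{\rm I}&=z+\tfrac12z^2+C_m+(o_m-z)^2,\\
f_{\rm II}&=z+\tfrac12z^2+C_m+E_0+(d_1-z)^2+(o_0-o_m)^2,
\end{aligned}
$$

in $3m+1$ and $3m+4$ nonnegative variables, respectively. Both have the form (3.1) with $\sigma=1$.

**THEOREM 4.1.** *Let $m\ge2$. In both problems, $Q$ has exactly one negative eigenvalue, and $f(v)\ge c|v|^2$ for $v\ge0$ and some $c>0$. The origin is the only KKT point and has class $\{a\}$. For each $r>0$, $P(\cdot,r)$ has exactly two global minimizers, and they form two regular paths converging to the origin. Moreover:*

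*(i) for $f_{\rm I}$, both paths have ramification index at least $2^{m+1}$;*

*(ii) for $f_{\rm II}$, both paths satisfy $\|J\|\,\|J^{-1}\|\ge\|J^{-1}\|\ge r^{-2^{m-2}}$ for every $r\in(0,1]$.*

*Proof:* Write $f=z+q$, where $q$ is a quadratic form. Each term of $q$ is nonnegative for $v\ge0$. If $v\ge0$ and $q(v)=0$, then $z=0$, $w=0$ and $x_jy_j=0$, so $o_j=|d_j|/2$. The vanishing of the squared terms then forces every $d_j$ to vanish, and hence $v=0$. Thus $q(v)\ge c|v|^2$ for $v\ge0$.

A KKT point satisfies $0=v^T\nabla f(v)=2q(v)+z$, so it is the origin. There every constraint is active, and only $z\ge0$ has a nonzero multiplier. The class is therefore $\{a\}$.

Let $z(r)$ be the positive root of $z+z^2=r$, and put $\tau=z(r)/\sqrt r$. Then $0<\tau\le\sqrt r$, and $\tau\sim\sqrt r$ as $r\to0$. By (4.1), system (3.2) reduces to

$$
S^m(d_1/\sqrt r)=\tau\quad\text{for }f_{\rm I},\qquad\qquad S(d_0/\sqrt r)=S^m(\tau)\quad\text{for }f_{\rm II}.
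$$

Each equation has exactly two roots, which have opposite signs and are simple. Lemma 3.1 gives two global minimizers, each with positive definite Hessian. They tend to the origin, and their multipliers converge.

By (4.2) and (4.3), $q\ge-d_1^2/4$ in the first problem and $q\ge-d_0^2/4$ in the second, on the whole space. Hence $Q$ is positive semidefinite on a hyperplane and has at most one negative eigenvalue. If it had none, $P$ would be strictly convex and could not have two minimizers.

For (i), the first equation gives

$$
|y_1-x_1|\sim c_m\,r^{1/2+2^{-m-1}}
$$

with $c_m>0$. In lowest terms this exponent has denominator $2^{m+1}$.

For (ii), the two minimizers differ by the exchange of $x_0$ and $y_0$. Their multipliers differ by the same exchange, so $|\Delta|=2|d_0|$. For $r\le1$,

$$
|d_0|=\sqrt r\,S^{m-1}(\tau)\le r^{2^{m-2}} .
$$

Now use (2.2), and note that $\|J\|\ge1$ because $J$ has a block $-I$. Q.E.D.

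The example in the introduction is $f_{\rm II}$ with $m=12$.

Both quadratic programs are themselves stable. If a linear term $\epsilon^Tv$ is added to $f$, every KKT point satisfies $2q(v)+z+\epsilon^Tv=0$, so $|v|\le|\epsilon|/(2c)$. The doubly exponential ill-conditioning is thus introduced by the barrier.

## 5. Application to Bifurcation Problems

Theorem 3.2 concerns global minimizers, whereas bifurcation theory describes all nearby solutions of the ELS. In this section we show that the reduced equations for these solutions are also unrestricted to any finite order.

There is one evident restriction. For the constraints $v\ge0$, the matrix $H$ is the sum of $Q$ and a positive diagonal matrix, so $Q$ is negative definite on $\ker H$. The number of state variables left by a Lyapunov-Schmidt reduction is therefore at most the number of negative eigenvalues of $Q$. The next theorem attains this bound.

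**THEOREM 5.1.** *Let $W(u,t)$ be a real polynomial of degree at most $d$ in $u\in\mathbb R^k$ and $t\in\mathbb R$. There is a quadratic program with real data and constraints $v\ge0$ for which $Q$ has at most $k$ negative eigenvalues. The origin is its global minimizer and only KKT point, and has class $\{a\}$.*

*Furthermore, there are a linear map $\pi$ into $\mathbb R^k$, numbers $\epsilon,\delta>0$, and a function $R(u,t)$, analytic for $|u|,|t|<\delta$, such that:*

*(i) the Taylor polynomial of degree $d$ of $R$ at the origin is $\epsilon W$;*

*(ii) for $0<t<\delta$, the map $v\mapsto\pi(v)/t$ is a bijection from the stationary points of $P(\cdot,t^2)$ with $|\pi(v)|<\delta t$ onto the solutions of $\nabla_uR(u,t)=0$ with $|u|<\delta$.*

*Proof:* Let $N$ be the dimension of the space of $d$-jets at $(u,t)=0$.

We first use a standard argument for ridge functions [10]. The jets of $S(\lambda\cdot(u,t)+\beta)$ span this space as $(\lambda,\beta)$ ranges over any neighborhood of zero. Indeed, their span contains the derivatives in $\lambda$ at $\lambda=0$. These are the monomials of degree $j\le d$ multiplied by $S^{(j)}(\beta)$, and no derivative of $S$ vanishes identically. We may therefore choose arbitrarily small $(\lambda_\alpha,\beta_\alpha)$, $\alpha=1,\dots,N$, whose jets form a basis.

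Choose $m\ge1$ with $2^m>d$. Introduce nonnegative variables $z$ and $w_*$, $k$ chains of $m$ cells, and $N$ further cells indexed by $\alpha$. Let $\pi(v)$ be the vector of the first inputs of the $k$ chains. Put $a_\alpha=\lambda_\alpha\cdot(\pi(v),z)+\beta_\alpha w_*$, and define $f=z+q_\kappa$, where

$$
q_\kappa=\tfrac12z^2+\tfrac12w_*^2+\sum_{i=1}^k\Bigl(C_m^{(i)}+(o_m^{(i)})^2\Bigr)+\sum_{\alpha=1}^N\Bigl(E_\alpha+(d_\alpha-a_\alpha)^2+\kappa_\alpha w_*o_\alpha\Bigr).
$$

On $\ker\pi$, inequalities (4.2) and (4.3) give

$$
q_\kappa\ge\tfrac12z^2+\tfrac12w_*^2+\sum_\alpha\bigl(\tfrac13o_\alpha^2-\tfrac13a_\alpha^2+\kappa_\alpha w_*o_\alpha\bigr).
$$

Fix the $(\lambda_\alpha,\beta_\alpha)$ so small that $\frac13\sum a_\alpha^2\le\frac14(z^2+w_*^2)$ on $\ker\pi$. Then $q_\kappa\ge0$ on $\ker\pi$ for small $\kappa$, so there are at most $k$ negative eigenvalues.

As in Theorem 4.1, $q_0$ is positive on the nonnegative orthant except at the origin. This persists for small $\kappa$ and proves the assertions about the origin.

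Now put $r=t^2$ and $z=t^2\zeta$, and write the other variables as $t\hat v$. Up to a function of $t$, $P/t^2$ equals

$$
F=\zeta-\ln\zeta+q_\kappa(\hat v,t\zeta)-\sum_i\ln\hat v_i ,
$$

which is analytic at $t=0$. Take $u=\pi(\hat v)$ as $k$ linear coordinates, and call the remaining coordinates $\theta$. Since $q_\kappa\ge0$ on $\ker\pi$, the Hessian of $F$ in $\theta$ is positive definite throughout the convex domain of $F$.

First set $\kappa=0$ and omit the terms $(o_m^{(i)})^2$. By the proof of Lemma 3.1, the minimum over $\theta$ is attained at an analytic point $\bar\theta(u,t)$, and its value $F_0(t)$ does not depend on $u$. At this point the scaled variables satisfy

$$
\hat w_*=1,\qquad \hat o_m^{(i)}=S^m(u_i)=O(|u|^{2^m}),\qquad \hat o_\alpha=S\bigl(\lambda_\alpha\cdot(u,\tau)+\beta_\alpha\bigr),
$$

where $\tau=t\zeta=t+O(t^3)$ is an analytic function of $t$.

Restore the omitted terms, and note that $\bar\theta(0,0)$ is still stationary when $(u,t,\kappa)=0$. For small $(u,t,\kappa)$, the implicit function theorem gives an analytic stationary point $\theta(u,t,\kappa)$, which is unique by strict convexity. Let $R_\kappa(u,t)$ be the value of $F-F_0(t)$ there. Then (ii) holds for $R_\kappa$.

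The restored terms and their gradients are $O(|u|^{2^m})$ at $\bar\theta$. Hence $\theta(u,t,0)-\bar\theta$ and $R_0$ are $O(|u|^{2^m})$. Differentiating the minimum value gives

$$
\frac{\partial R_\kappa}{\partial\kappa_\alpha}\Big|_{\kappa=0}=S\bigl(\lambda_\alpha\cdot(u,\tau)+\beta_\alpha\bigr)+O(|u|^{2^m}).
$$

The substitution of $\tau$ for $t$ is invertible on jets. Thus the map from $\kappa$ to the $d$-jet of $R_\kappa$ vanishes at zero and has an invertible derivative there. It takes the value $\epsilon W$ for every sufficiently small $\epsilon>0$, which proves (i). Q.E.D.

For $k=1$ every equation is a gradient. Hence every finitely determined bifurcation problem in one state variable [6] occurs, up to equivalence and on the side $t>0$, for a quadratic program with at most one negative eigenvalue.

## 6. Discussion and Conclusions

For quadratic programs with a strictly feasible point, Theorem 2.2 shows that linear independence can be dropped without losing an analytic path. Neither of the other two conditions can be dropped. The failure of either one alone permits arbitrary algebraic families of minimizers, together with convergence and conditioning exponents of the largest order, $2^{\Theta(p)}$, allowed by Theorem 2.1. In particular, no finite list of normal forms describes these classes, and no fixed substitution $r=s^e$ makes their paths analytic.

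These conclusions are specific to the barrier. For the quadratic loss function, a stationary point with violated set $V$ satisfies

$$
(rQ+A_V^TA_V)\,v=A_V^Tb_V-r\nabla f(0).
$$

Where this matrix is nonsingular, $v$ is one of finitely many rational functions of $r$, so fractional powers do not occur. The two Expanded Lagrangian Systems are nonsingular under the same conditions [12, Theorem 3.2], but their singularities are very different.

The examples are degenerate by design, and they make no statement about generic data. The slow convergence in Theorem 3.3 concerns the point $v(r)$, while the objective error there is $O(r)$. Theorem 5.1 is local and uses real coefficients.

Finally, our bounds do not determine the base of the exponential. For $p=3m+1$ constraints, the largest ramification index lies between $2^{(p+2)/3}$ and $2^p$, even among problems with one negative eigenvalue. Its exact growth rate remains open.
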